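\documentclass[leqno, 11pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Ax}{\mathit{Ax}}
\newcommand{\IPC}{\mathit{IPC}}
\newcommand{\IEL}{\mathit{IEL}}
\newcommand{\TRUE}{\mathit{TRUE}}

\begin{document}

\title{A Short Completeness Proof for the Logics of\\ Access-based Intuitionistic Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Lewitzka's theorem that the modal logic $L5$ and its epistemic extensions $EL5$, $L5^{AC^-}_N$ and $L5^{AC}_N$ are sound and strongly complete w.r.t. their classes of Heyting algebra expansions. The proofs in [Lewitzka 2015, 2017, 2020] rest on a theory of propositional identity developed inside the calculi. We need none of that theory. If $\Psi$ is a prime theory of one of these logics, then $\{\varphi\mid\square\varphi\in\Psi\}$ is a prime theory of $\IPC$, and its ordinary Lindenbaum-Tarski algebra carries the required model. The same argument gives strong algebraic completeness of Intuitionistic Epistemic Logic $\IEL$ without using the disjunction property of that logic.
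\end{abstract}

\section{Introduction}

This note concerns a family of classical modal logics, due to Lewitzka, in which $\square\varphi$ says that $\varphi$ has been proved intuitionistically. The basic system is $L5$. Its extension $EL5$ borrows epistemic principles from the logic $\IEL$ of Artemov and Protopopescu \cite{artpro}. The multi-agent systems $L5^{AC^-}_N$ and $L5^{AC}_N$ of \cite{access} describe knowledge and common knowledge as access to proofs. Models are expansions of Heyting algebras, where the top element stands for proof and an ultrafilter for classical truth. The main result of \cite{access} (Theorems 4.3 and 4.4) is that
\begin{equation}\label{main}
\Phi\vdash_\Lg\varphi\ \Leftrightarrow\ \Phi\Vdash_\Lg\varphi
\end{equation}
for $\Lg\in\{L5, EL5, L5^{AC^-}_N, L5^{AC}_N\}$, any $N\ge 1$, and any set $\Phi\cup\{\varphi\}$ of formulas of $\Lg$. We derive \eqref{main} from textbook facts about intuitionistic propositional logic $\IPC$ and Heyting algebras. First we review the earlier proofs and the ideas we borrow.

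\subsection{Completeness via propositional identity: Lewitzka 2015, 2017, 2020}

The algebraic completeness proofs for these logics that we know of \cite{amalgam, intermediate, epistemic, access} follow one plan, which comes from non-Fregean logic. One puts $\varphi\equiv\psi:=\square(\varphi\leftrightarrow\psi)$ and works with the Substitution Principle
\[
(\varphi\equiv\psi)\rightarrow(\chi[x:=\varphi]\equiv\chi[x:=\psi]).
\]
This makes $\equiv$ a congruence of the full language modulo any maximal consistent set. Further theorems of the calculus then show that the quotient is a model. Besides the Substitution Principle, the proof in \cite{access} draws on the Deduction Theorem, on necessitation for theorems derived without \textit{tertium non datur}, and on the theorems $\square\varphi\leftrightarrow(\varphi\equiv\top)$, $\square\varphi\equiv\square K_i\varphi$ and $\square\varphi\equiv\square C_G\varphi$ (Lemmas 2.2 and 2.3 there, partly quoted from earlier papers). $\IEL$ is treated separately and only for $\Phi=\varnothing$, by means of its disjunction property, which is quoted from \cite{artpro}.

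\subsection{The proved formulas as a prime theory: Lewitzka 2019}

To motivate his axioms, Lewitzka \cite[Section 2]{reasoning} describes an informal model of reasoning. It consists of a prime theory of proved formulas inside a maximal theory of true ones. Our condition \eqref{box} below appears in that discussion, and we use this picture as the plan of the proof itself. The passage from $\Psi$ to $\{\varphi\mid\square\varphi\in\Psi\}$ is familiar from canonical models of modal logic, cf. \cite{chazak}. The two-valued operation interpreting $\square$ is known in many-valued logic as Baaz's projection $\Delta$, cf. \cite{baaz}.

\subsection{The present proof}

Let $\Psi$ be a prime theory containing all theorems of one of the four modal logics, and let $T=\{\varphi\mid\square\varphi\in\Psi\}$. Each of the five modal axioms states one property of $T$: it has the disjunction property, it is included in $\Psi$, it is closed under Modus Ponens, it contains $\square\varphi$ if it contains $\varphi$, and it contains $\neg\square\varphi$ otherwise. So $T$ has a Lindenbaum-Tarski algebra in the sense of $\IPC$, and in that algebra $\square\varphi$ already has the value $1$ or $0$ which the semantics prescribes. No congruence property of $\square$ has to be proved.

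The resulting countermodel is the same as in \cite{access}. What becomes simpler is its construction and verification. The identity connective and all the syntactic results listed in Section 1.1 drop out: we derive no auxiliary theorem of the modal calculi and need no admissible rule. The same lemmas give \eqref{main} for $\IEL$, with arbitrary $\Phi$. We also include the comparison of axioms and truth conditions (Lemma \ref{corr}). It corresponds to Theorem 3.5 of \cite{access}, whose proof is omitted there, and it reduces to five patterns.

\section{The logics}

Let $I=\{1,\dots,N\}$. A group is a non-empty set $G\subseteq I$. Formulas are built from variables $x_0,x_1,\dots$ and $\bot$ by $\wedge,\vee,\rightarrow$, the operator $\square$, and the \textit{epistemic operators} $K_i$ ($i\in I$) and $C_G$ ($G$ a group). We write $\neg\varphi$ for $\varphi\rightarrow\bot$. The two access-based logics use the full language. $L5$ has only the operator $\square$, $EL5$ has $\square$ and $K=K_1$, and $\IEL$ has only $K$. We keep the numbering of the schemes (i)--(xv) from \cite{access}.

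\medskip
\noindent
\begin{tabular}{@{}ll}
(INT) & substitution instances of theorems of $\IPC$\\
(i) & $\square(\varphi\vee\psi)\rightarrow(\square\varphi\vee\square\psi)$\\
(ii) & $\square\varphi\rightarrow\varphi$\\
(iii) & $\square(\varphi\rightarrow\psi)\rightarrow(\square\varphi\rightarrow\square\psi)$\\
(iv) & $\square\varphi\rightarrow\square\square\varphi$\\
(v) & $\neg\square\varphi\rightarrow\square\neg\square\varphi$\\
(vi) & $K_i\varphi\rightarrow\varphi$\\
(vii) & $K_i(\varphi\rightarrow\psi)\rightarrow(K_i\varphi\rightarrow K_i\psi)$\\
(viii) & $K_i(\varphi\vee\psi)\rightarrow(K_i\varphi\vee K_i\psi)$\\
(ix) & $C_G(\varphi\rightarrow\psi)\rightarrow(C_G\varphi\rightarrow C_G\psi)$\\
(x) & $C_G(\varphi\vee\psi)\rightarrow(C_G\varphi\vee C_G\psi)$\\
(xi) & $\square\varphi\rightarrow\square C_G\varphi$\\
(xii) & $C_G\varphi\rightarrow K_i\varphi$, for $i\in G$\\
(xiii) & $C_G\varphi\rightarrow C_GK_i\varphi$, for $i\in G$\\
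(xiv) & $C_G\varphi\rightarrow C_{G'}\varphi$, for groups $G'\subseteq G$\\
(xv) & $C_G\varphi\rightarrow C_GC_G\varphi$\\
(IR) & $K\varphi\rightarrow\neg\neg\varphi$\\
(WC) & $\square\varphi\rightarrow\square K\varphi$\\
(CR) & $\varphi\rightarrow K\varphi$
\end{tabular}

\begin{definition}
The set $\Ax(\Lg)$ consists of all instances, in the language of $\Lg$, of (INT) and of the following schemes:
\begin{itemize}
\item for $L5$: (i)--(v);
\item for $EL5$: (i)--(v), (vii), (IR), (WC);
\item for $L5^{AC^-}_N$: (i)--(ix), (xi)--(xiv);
\item for $L5^{AC}_N$: (i)--(xv);
\item for $\IEL$: (vii), (IR), (CR).
\end{itemize}
We call the first four systems the modal logics. For these, $\Phi\vdash_\Lg\varphi$ means that $\varphi$ can be obtained by Modus Ponens (MP) from $\Phi\cup\Ax(\Lg)$ and the formulas
\[
\text{(AN)}\quad\square\psi,\ \text{for }\psi\in\Ax(\Lg),\qquad\qquad\text{(TND)}\quad\psi\vee\neg\psi,\ \text{for any }\psi.
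\]
For $\IEL$, (AN) and (TND) are left out.
\end{definition}

From now on, $\Lg$ is any of the five logics unless we say otherwise. Formulas and operators are those of its language.

\section{Algebraic semantics}

We denote the operations of a Heyting algebra by $0,1,\wedge,\vee,\rightarrow,\neg$. Theorems of $\IPC$ always have value $1$, and $a\rightarrow b=1$ iff $a\le b$. A filter is a set $F\ni 1$ such that $a\in F$ and $a\rightarrow b\in F$ imply $b\in F$. Equivalently, it is a non-empty upward closed set that is closed under meets. It is proper if $0\notin F$, and prime if in addition $a\vee b\in F$ implies $a\in F$ or $b\in F$. Ultrafilters are the maximal proper filters.

A \textit{theory} is a set of formulas that includes (INT) and is closed under (MP). A theory $T$ is \textit{prime} if $\bot\notin T$, and $\varphi\vee\psi\in T$ implies $\varphi\in T$ or $\psi\in T$. These are notions of $\IPC$: a formula whose main symbol is $\square$, $K_i$ or $C_G$ behaves just like a variable. We use three standard facts, cf. \cite{rassik, chazak}. None of them involves a modal or epistemic operator.

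\begin{itemize}
\item[(H1)] In a Heyting algebra, $a\le b$ iff every prime filter containing $a$ contains $b$.
\item[(H2)] A proper filter is an ultrafilter iff it contains $a$ or $\neg a$, for each $a$. Ultrafilters are prime, and every $a\neq 0$ belongs to one.
\item[(H3)] Given a theory $T$, identify $\varphi$ and $\psi$ if $\varphi\rightarrow\psi$ and $\psi\rightarrow\varphi$ belong to $T$. The classes $[\varphi]$ form a Heyting algebra $H_T$ under the operations induced by $\bot,\wedge,\vee,\rightarrow$, and $[\varphi]=1$ iff $\varphi\in T$.
\end{itemize}

\begin{definition}\label{structure}
A structure is a Heyting algebra in which the filter $\{1\}$ is prime, together with an arbitrary unary operation $f_O$ for each epistemic operator $O$. If $\square$ is in the language, it is interpreted by
\[
f_\square(1)=1,\qquad f_\square(a)=0\ \text{ for }a\neq 1.
\]
An assignment $\gamma$ of elements to the variables extends homomorphically to all formulas. A formula holds in the structure if it has value $1$ under every assignment.
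\end{definition}

For a string $P=O_1\dots O_r$ of epistemic operators and a filter $F$, put
\[
F_P:=\{a\mid f_{O_1}(\dots f_{O_r}(a)\dots)\in F\}.
\]
The empty string gives $F$ itself. The sets $F_{K_i}$ and $F_{C_G}$ are called $\mathit{BEL}_i(F)$ and $\mathit{COMMON}_G(F)$ in \cite{access}. In this notation, the truth conditions of \cite[Definitions 3.2 and 3.4]{access} read as follows.

\medskip
\noindent
\begin{tabular}{@{}ll}
(a) & $F_{K_i}$ is a filter\\
(b) & $F_{C_G}$ is a filter\\
(b)* & $F_{C_G}$ is a prime filter\\
(c) & $F_{K_i}\subseteq U$, for every ultrafilter $U\supseteq F$\\
(c)* & $F_{K_i}$ is a prime filter and $F_{K_i}\subseteq F$\\
(d) & $F_{C_G}\subseteq F_{K_i}$, for $i\in G$\\
(e) & $F_{C_G}\subseteq F_{C_GK_i}$, for $i\in G$\\
(f) & $F_{C_G}\subseteq F_{C_{G'}}$, for groups $G'\subseteq G$\\
(g) & $F_{C_G}\subseteq F_{C_GC_G}$\\
(IntCo) & $F\subseteq F_K$
\end{tabular}

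\begin{definition}\label{model}
An $\Lg$-algebra is a structure that satisfies the following conditions for all prime filters $F$, all agents and all groups:
\begin{itemize}
\item for $L5$: none;
\item for $EL5$: (a), (c);
\item for $L5^{AC^-}_N$: (a), (b), (c)*, (d), (e), (f);
\item for $L5^{AC}_N$: (a), (b)*, (c)*, (d), (e), (f), (g);
\item for $\IEL$: (a), (c), (IntCo).
\end{itemize}
An $\Lg$-model is an $\Lg$-algebra with a designated set $\TRUE$, which is an ultrafilter if $\Lg$ is modal and is $\{1\}$ if $\Lg=\IEL$.\footnote{In \cite{access}, the models of $L5$, $EL5$ and $\IEL$ are presented as reducts of models of the full language. This gives the same classes, since every missing epistemic operation can be taken to be $f_\square$.} We write $\Phi\Vdash_\Lg\varphi$ if $\gamma(\Phi)\subseteq\TRUE$ implies $\gamma(\varphi)\in\TRUE$, for every $\Lg$-model and every assignment $\gamma$.
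\end{definition}

\begin{lemma}\label{corr}
A structure is an $\Lg$-algebra iff all members of $\Ax(\Lg)$ hold in it.
\end{lemma}

\begin{proof}
(INT) and (i)--(v) hold in every structure. This is clear for (INT) and (ii). In the other four schemes, the antecedent has value $0$ or $1$, and if it has value $1$ then so has the consequent. For (i), this is because $\{1\}$ is prime.

Let $O$ be an epistemic operator, and let $P,Q$ be possibly empty strings of such operators. We claim that a scheme on the left holds iff the condition on its right is satisfied by all prime filters $F$ and all elements $a,b$.
\[
\begin{array}{lll}
1. & P\varphi\rightarrow Q\varphi & F_P\subseteq F_Q\\
2. & O(\varphi\vee\psi)\rightarrow(O\varphi\vee O\psi) & a\vee b\in F_O\ \Rightarrow\ a\in F_O\text{ or }b\in F_O\\
3. & O(\varphi\rightarrow\psi)\rightarrow(O\varphi\rightarrow O\psi)\quad & a\rightarrow b\in F_O\text{ and }a\in F_O\ \Rightarrow\ b\in F_O\\
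4. & \square\varphi\rightarrow\square O\varphi & 1\in F_O\\
5. & K\varphi\rightarrow\neg\neg\varphi & \text{(c)}
\end{array}
\]
Rows 1--3 are instances of (H1), once the third scheme is read as $(O(\varphi\rightarrow\psi)\wedge O\varphi)\rightarrow O\psi$. Both sides of row 4 say that $f_O(1)=1$. The scheme in row 5 says that $f_K(a)\wedge\neg a=0$ for all $a$. By (H2), this means that no ultrafilter contains $f_K(a)$ and omits $a$, i.e. that $U_K\subseteq U$ for every ultrafilter $U$. That is equivalent to (c), since ultrafilters are prime and $F\subseteq U$ implies $F_K\subseteq U_K$.

Row 1 matches (vi) with the inclusion in (c)*, and it matches (xii), (xiii), (xiv), (xv), (CR) with (d), (e), (f), (g), (IntCo), respectively. Row 5 matches (IR) with (c). Rows 2--4 match the remaining epistemic axioms of $\Lg$ with clauses of the requirement that $F_{K_i}$ or $F_{C_G}$ be a filter, or a prime filter. Only two clauses of this requirement have no axiom of their own, and both follow from the others. The first is $1\in F_{K_i}$. In the access-based logics it follows from $1\in F_{C_{\{i\}}}\subseteq F_{K_i}$, and in $\IEL$ from $1\in F\subseteq F_K$. The second is properness in (b)* and (c)*. It follows from $0\notin F$, since $F_{K_i}\subseteq F$, and $F_{C_G}\subseteq F_{K_i}$ for $i\in G$.
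\end{proof}

\section{Soundness and Completeness}

\begin{theorem}[Soundness]\label{sound}
For each of the five logics, $\Phi\vdash_\Lg\varphi$ implies $\Phi\Vdash_\Lg\varphi$.
\end{theorem}

\begin{proof}
By Lemma \ref{corr}, the members of $\Ax(\Lg)$ have value $1$ in every $\Lg$-model. If $\Lg$ is modal, then the formulas (AN) have value $f_\square(1)=1$, and the formulas (TND) have values in $\TRUE$ by (H2). Since $\TRUE$ is a filter, (MP) preserves having a value in $\TRUE$.
\end{proof}

For the converse, we find a prime theory and turn it into an algebra.

\begin{lemma}\label{ext}
If $\Phi\nvdash_\Lg\varphi$, then some prime theory $\Psi$ omits $\varphi$ and contains every formula derivable from $\Phi$ in $\Lg$.
\end{lemma}

\begin{proof}
The formulas derivable from $\Phi$ form a theory $D$, and $[\varphi]\neq 1$ in $H_D$. By (H1), some prime filter $F$ omits $[\varphi]$. Take $\Psi=\{\psi\mid[\psi]\in F\}$.
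\end{proof}

\begin{lemma}\label{alg}
Let $T\supseteq\Ax(\Lg)$ be a prime theory. If $\Lg$ is modal, assume also that for all $\psi$,
\begin{equation}\label{box}
\psi\in T\ \Rightarrow\ \square\psi\in T,\qquad\qquad\psi\notin T\ \Rightarrow\ \neg\square\psi\in T.
\end{equation}
Then $H_T$ expands to an $\Lg$-algebra in which the assignment $x\mapsto[x]$ gives each formula $\psi$ the value $[\psi]$.
\end{lemma}

\begin{proof}
The filter $\{1\}$ of $H_T$ is prime because $T$ is. In the modal case, \eqref{box} says precisely that $[\square\psi]=f_\square([\psi])$.

Let $O$ be an epistemic operator. Then $\psi\in T$ implies $O\psi\in T$. For $\IEL$ this is (CR). For the modal logics, $\square\psi\in T$ by \eqref{box}, and we apply (WC) or (xi), then (ii), and then (xii) if we need to pass from $C_{\{i\}}$ to $K_i$. By (vii) or (ix), it follows that $\psi\rightarrow\chi\in T$ implies $O\psi\rightarrow O\chi\in T$. Hence $f_O([\psi]):=[O\psi]$ is well-defined.

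We now have a structure, and $\psi\mapsto[\psi]$ is a homomorphism onto it. So the value of a formula under any assignment is the class of one of its substitution instances. As $\Ax(\Lg)$ is closed under substitution and included in $T$, all its members hold. By Lemma \ref{corr}, the structure is an $\Lg$-algebra.
\end{proof}

Suppose $\Phi\nvdash_{\IEL}\varphi$, and apply Lemma \ref{alg} to the theory $T=\Psi$ of Lemma \ref{ext}. In the resulting model, the members of $\Phi$ have value $1$ and $\varphi$ does not. Together with soundness, this gives:

\begin{corollary}
For every set $\Phi\cup\{\varphi\}$ of formulas of $\IEL$, $\Phi\vdash_{\IEL}\varphi$ iff $\Phi\Vdash_{\IEL}\varphi$.
\end{corollary}

Now let $\Lg$ be modal and suppose $\Phi\nvdash_\Lg\varphi$. Take $\Psi$ from Lemma \ref{ext}. It includes $\Phi$, $\Ax(\Lg)$, (AN) and (TND). Being prime, it contains $\psi$ or $\neg\psi$, for each $\psi$. Put
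\[
T:=\{\psi\mid\square\psi\in\Psi\}.
\]
By (AN), $\Ax(\Lg)\subseteq T$. Since $\Psi$ is closed under (MP), the five modal axioms give the other hypotheses of Lemma \ref{alg}:
\begin{itemize}
\item By (i), $\psi\vee\chi\in T$ implies $\psi\in T$ or $\chi\in T$.
\item By (ii), $T\subseteq\Psi$. In particular, $\bot\notin T$.
\item By (iii), $T$ is closed under (MP).
\item If $\psi\in T$, then $\square\psi\in\Psi$, so $\square\psi\in T$ by (iv).
\item If $\psi\notin T$, then $\neg\square\psi\in\Psi$, so $\neg\square\psi\in T$ by (v).
\end{itemize}
Thus $H_T$ expands to an $\Lg$-algebra. Let $\TRUE:=\{[\psi]\mid\psi\in\Psi\}$. As $\Psi$ includes $T$ and is closed under (MP), we have
\[
[\psi]\in\TRUE\ \Leftrightarrow\ \psi\in\Psi.
\]
Hence $\TRUE$ is a proper filter containing $a$ or $\neg a$ for each $a$, i.e. an ultrafilter. Under the assignment $x\mapsto[x]$, the members of $\Phi$ have values in $\TRUE$ and $\varphi$ does not. So $\Phi\nVdash_\Lg\varphi$, and we have proved the remaining half of \eqref{main}:

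\begin{theorem}[Completeness]
If $\Lg\in\{L5, EL5, L5^{AC^-}_N, L5^{AC}_N\}$, then $\Phi\Vdash_\Lg\varphi$ implies $\Phi\vdash_\Lg\varphi$, for every set $\Phi\cup\{\varphi\}$ of formulas of $\Lg$.
\end{theorem}

\section{The Role of Prime Filters}

The only non-elementary tool used above is the existence of prime filters and ultrafilters. We close by showing that no proof of \eqref{main}, for models as in Definition \ref{model}, can do without a tool of this kind. Nothing in the preceding sections depends on this observation.

\begin{theorem}
In $\mathit{ZF}$, soundness of $L5^{AC}_N$ w.r.t. the models of Definition \ref{model} implies that every non-trivial Boolean algebra has an ultrafilter.
\end{theorem}

\begin{proof}
Suppose $B$ is a Boolean algebra with $0_B\neq 1_B$ that has no ultrafilter, hence no prime filter. Adding a new least element $0$ and a new greatest element $1$ gives a Heyting algebra $M$. Its only prime filters are $\{1\}$ and the ultrafilter $\TRUE:=M\smallsetminus\{0\}$, since any other would meet $B$ in a prime filter of $B$. Interpret every epistemic operator by the map that fixes $0$ and $1$ and sends all of $B$ to $1_B$. Then $F_P=F$ for both prime filters $F$ and all strings $P$, so we have an $L5^{AC}_N$-model. But if $x$ is assigned $0_B$, the value of $K_1x\rightarrow x$ is not $1$, and the theorem $\square(K_1x\rightarrow x)$ has value $0$.
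\end{proof}

\begin{thebibliography}{9}

\bibitem{artpro} S. Artemov and T. Protopopescu, \textit{Intuitionistic epistemic logic}, Review of Symbolic Logic 9, 2016. arXiv:1406.1582.

\bibitem{baaz} M. Baaz, \textit{Infinite-valued G\"odel logics with 0-1-projections and relativizations}, in: G\"odel '96, Lecture Notes in Logic 6, Springer, 1996.

\bibitem{chazak} A. Chagrov and M. Zakharyaschev, \textit{Modal Logic}, Clarendon Press, Oxford, 1997.

\bibitem{amalgam} S. Lewitzka, \textit{A modal logic amalgam of classical and intuitionistic propositional logic}, Journal of Logic and Computation 27, 2017 (online 2015). arXiv:1306.2068.

\bibitem{intermediate} S. Lewitzka, \textit{Combining intermediate propositional logics with classical logic}, 2015. arXiv:1510.05326.

\bibitem{epistemic} S. Lewitzka, \textit{Epistemic extensions of combined classical and intuitionistic propositional logic}, Logic Journal of the IGPL 25, 2017. arXiv:1611.01429.

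\bibitem{reasoning} S. Lewitzka, \textit{Reasoning about proof and knowledge}, Annals of Pure and Applied Logic 170, 2019. arXiv:1709.06672.

\bibitem{access} S. Lewitzka, \textit{Access-based intuitionistic knowledge}, 2020. arXiv:2006.15750.

\bibitem{rassik} H. Rasiowa and R. Sikorski, \textit{The Mathematics of Metamathematics}, PWN, Warsaw, 1963.

\end{thebibliography}

\end{document}
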